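# Optimal α-Potential Functions of Network Games: PSPACE-Completeness and Long Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An α-potential function tracks every unilateral change in utility up to an error α, and smaller values of α give better guarantees for learning. Rokade, Jain, Parise, Krishnamurthy and Tardos gave an explicit α-potential function for linear-quadratic network games and asked about computing the optimal one. This paper shows that deciding whether the optimal value α\* is at most a given rational number is PSPACE-complete, even on unweighted directed networks. The hardness occurs at exponentially small accuracy; at inverse-polynomial relative accuracy the problem lies in NP. We also construct networks for which α\* is known, but evaluating any function that attains it is PSPACE-hard. Two further lower bounds are unconditional. In some $N$-player games, every cycle of deviations that certifies α\* has length $2^{\Omega(N)}$. In others, every polynomial α-potential function with $\alpha<\alpha^*+1/(2N)$ has degree $\Omega(N)$. Both bounds are optimal up to the hidden constants.

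## 1 Introduction

When influence in a linear-quadratic (LQ) network game is reciprocal, the game has an exact potential function. When it is not, one can look for an α-potential function. Rokade et al. [1] showed that suitably stopped best-response and gradient dynamics then reach a $2\alpha$-Nash equilibrium. For actions in $[-1,1]$, adjacency matrix $G$ and interaction strength $\gamma$, their function is quadratic and has $\alpha=|\gamma|\,\|G-G^T\|_\infty$.

This value can be far from the smallest possible one, $\alpha^*$. Suppose that $\gamma=1$, that one player is influenced with weight 1 by all the others, and that there are no other links. The formula gives $N-1$, whereas the sum of the utilities is a 2-potential function. Since α sets both the stopping rule and the quality of the learned equilibrium, one would like to use $\alpha^*$. The conclusion of [1] poses the problem of computing the optimal α-potential function.

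For LQ games this looks tractable, since the utilities are quadratic and $\alpha^*$ depends only on the matrix $\gamma(G-G^T)$. We show that this matrix can nevertheless encode any polynomial-space computation.

**Contributions:** All of our lower bounds hold for LQ games on unweighted directed networks.

1. We construct networks for which $\alpha^*$ is an explicit affine function of the maximum density of an independent set in an infinite layered graph (Theorem 1).
2. We show that comparing $\alpha^*$ with a rational number given in binary is PSPACE-complete (Theorem 2). With a relative gap of $N^{-2}$, the problem is NP-complete (Remark 2).
3. We give games in which every cycle of deviations certifying $\alpha^*$ has length $2^{\Omega(N)}$ (Theorem 3). By contrast, cycles of length four decide whether $\alpha^*=0$ [2].
4. For any given computation, we build a game whose sufficiently accurate α-potential functions all reproduce its output (Theorem 4). Hence optimal functions can be PSPACE-hard to evaluate, and polynomial ones can need degree $\Omega(N)$ (Corollary 1).

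**Related works:** Candogan, Ozdaglar and Parrilo [3] introduced near-potential games and found the nearest potential game of a finite game by convex optimization. Their program has a variable for every action profile. Matni [4] extended the approach to polynomial games. The α-potential framework was developed for dynamic games in [5, 6].

More recently, Hu et al. [7] reduced analytical bounds on α by rescaling the players' objectives. Closest to our question, Chen and Maheshwari [8] search for the tightest α within a prescribed, linearly parameterized class of functions, and test their method on LQ network games. These works give constructions and algorithms. We know of no earlier determination of the complexity of $\alpha^*$ for network games.

Some questions about best-response dynamics in graphical games are known to be PSPACE-complete [9]. In that setting a reduction can use the payoffs to forbid unwanted moves. Here every move is allowed, every move can be undone with the opposite gain, and gains are linear in the profile. Our main work is to show that cycles of maximum average gain must still carry out a computation.

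We borrow several ideas:

- The link between potentials and mean cycles in Lemma 1 is classical (see [10]).
- We encode independence by the order of two events per vertex, as in Karp's reduction from vertex cover to feedback arc set [11].
- The PSPACE-hardness of periodic graph problems goes back to Orlin [12]; see also [13]. Lemma 2 is a version of it, proved with the conflict graph of Feige et al. [14].
- The clock in our network is a twisted ring (Johnson) counter.

**Organization:** Section 2 describes $\alpha^*$ through cycles and gives upper bounds on its complexity. Section 3 states the lower bounds, and Section 4 concludes. The appendix contains the proofs.

**Notation:** We write $[N]=\{1,\dots,N\}$. A *corner* is a point of $\{-1,1\}^N$. Boolean circuits have gates of fan-in at most two, and their *wires* are their inputs and gates. Numerical inputs are rational and written in binary.

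## 2 The optimal α of an LQ network game

Each player $i\in[N]$ chooses $a_i\in[-1,1]$ and receives

$$u_i(a)=-\tfrac12a_i^2+\beta_ia_i+\gamma a_i\sum_{j}G_{ij}a_j,$$

where $G_{ii}=0$. We call the game *unweighted* if $G\in\{0,1\}^{N\times N}$, $\gamma=1$ and $\beta=0$.

**Definition 1 (Optimal α-potential function).** A function $\phi:[-1,1]^N\to\mathbb R$ is an *α-potential function* if

$$\big|[u_i(a')-u_i(a)]-[\phi(a')-\phi(a)]\big|\le\alpha$$

for every $i$ and all profiles $a,a'$ that differ only in coordinate $i$. The least α for which such a function exists is $\alpha^*$. An $\alpha^*$-potential function is called *optimal*.

### 2.1 Cycles of deviations

Let $\Omega=\gamma(G-G^T)$. The function used in [1] is $\phi_0(a)=-\frac12a^Ta+\beta^Ta+\frac\gamma2a^TGa$. For a deviation of player $i$, it satisfies

$$[u_i(a')-u_i(a)]-[\phi_0(a')-\phi_0(a)]=\tfrac12(a_i'-a_i)(\Omega a)_i.\tag{1}$$

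**Definition 2 (Gain of a cycle).** A *flip* of player $i$ takes a corner $x$ to the corner $x'$ with the opposite $i$th coordinate. Its *gain* is $g=x_i'(\Omega x)_i$. A *walk* is a sequence of successive flips. A *cycle* is a walk that ends where it starts; it may revisit corners. The *mean gain* of a nonempty cycle is its total gain divided by its length. A cycle of maximum mean gain is *extremal*.

**Lemma 1 (Cycle formula).** *For every LQ network game, the following hold.*

1. *The maximum mean gain equals $\alpha^*$ and is attained by a cycle of length at most $2^N$.*
2. *There is an optimal function $\phi=\phi_0+\psi$ with $\psi$ multilinear and $|\partial_i\phi-\partial_iu_i|\le\alpha^*/2$ on $[-1,1]^N$ for all $i$.*
3. *Let $\phi_0+\psi$ be any $(\alpha^*+\epsilon)$-potential function. If a part of an extremal cycle of length $L$ leads from $x$ to $x'$, then*
$$\Big|\psi(x')-\psi(x)-\sum(g-\alpha^*)\Big|\le\epsilon L,$$
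*where the sum is over the flips of that part.*

The proof is in Appendix A. By part 2, both convergence theorems of [1] apply with $\alpha=\alpha^*$ whenever $\alpha^*>0$. Thus $\alpha^*$ is exactly the best parameter available to those theorems.

### 2.2 Upper bounds

**Proposition 1 (Upper bounds).** *For LQ network games, the following hold.*

1. *The number $\alpha^*$, and the values of one optimal function at rational profiles, can be computed in polynomial space.*
2. *For $0<\delta<1$, some cycle of length at most $\lceil2N^2/\delta\rceil+N$ has mean gain at least $(1-\delta)\alpha^*$.*

This is also proved in Appendix A.

## 3 Lower bounds for unweighted networks

### 3.1 Networks from layered graphs

A *layered graph* $H=(V,E_0,E_1)$ consists of a simple graph $(V,E_0)$ and a set $E_1\subseteq V\times V$. It describes an infinite graph on $V\times\mathbb Z$. For every $t$, the vertex $(u,t)$ is adjacent to $(v,t)$ if $uv\in E_0$, and to $(v,t+1)$ if $(u,v)\in E_1$.

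For an independent set $I$ of this graph, let $I_t=\{v:(v,t)\in I\}$. If $I$ is periodic in $t$, its *density* is the average of $|I_t|$. Let $\rho(H)$ be the maximum density. The maximum exists because it is a maximum cycle mean in the finite digraph of compatible independent subsets of $V$.

**Theorem 1 (Exact value of $\alpha^*$).** *Let $H$ be a layered graph with $n=|V|\ge1$ and $m=|E_0|+|E_1|$. One can construct in polynomial time an unweighted game with $N=168n$ players and*

$$\alpha^*=\frac{5120n^2+4m-2n+4\rho(H)}{42n}.\tag{2}$$

The proof, in Appendix B, uses most of the players as a clock. The remaining players represent four consecutive layers of $H$ and are reused as the clock advances. The order in which they flip specifies an independent set.

### 3.2 Computing $\alpha^*$

**Theorem 2 (Complexity of $\alpha^*$).** *Given an LQ network game and a rational number $\theta$, deciding whether $\alpha^*\le\theta$ is PSPACE-complete. This remains true for unweighted games.*

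The proof, in Appendix D, applies Theorem 1 to a layered graph that repeats a computation forever and collects a reward each time it accepts.

**Remark 1.** By Lemma 1, $\alpha^*$ depends only on $\Omega$ and scales linearly with it. Hardness therefore persists for complete networks with weights in $\{1,1+\epsilon\}$, for any fixed rational $\epsilon>0$, as in [1, Example 1]. It also persists under the contraction condition of [1, Assumption 3], by taking the matrix $G/N$ and $\gamma=1/4$. Finally, restricting actions to $\{-1,1\}$ leaves $\alpha^*$ unchanged. So the distance to the nearest potential game in the sense of [3] is PSPACE-hard to compute for two-action polymatrix games.

**Remark 2.** High accuracy is essential in Theorem 2. For inverse-polynomial $\delta$, Proposition 1 shows that distinguishing $\alpha^*\ge\theta$ from $\alpha^*<(1-\delta)\theta$ is in NP. For $\delta=N^{-2}$ it is also NP-hard. Indeed, when $E_1=\emptyset$, $\rho(H)$ is the independence number of $(V,E_0)$. A unit change in this number changes (2) by $16/N$, while (2) itself is less than $N$.

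### 3.3 Length of extremal cycles

**Theorem 3 (Long cycles are necessary).** *For every $b\ge3$ there is an unweighted game with $N=\Theta(b)$ players in which every cycle of length less than $2^{b-2}$ has mean gain at most $\alpha^*-2^{4-b}/N$. In particular, all its extremal cycles have length $2^{\Omega(N)}$.*

The proof, in Appendix D, uses a binary counter to give $\alpha^*$ an exponentially large denominator. The exponent matches Lemma 1 up to a constant factor.

### 3.4 Complexity of α-potential functions

One might hope that an optimal function is simple once $\alpha^*$ is known. To rule this out, we use the following model of computation.

**Definition 3 (Program).** Let $P\ge8$ be a power of two with $\log_2P\le S$. A *program of size $S$ and time $P$* for $\chi:\{0,1\}^d\to\{0,1\}$ consists of circuits $\mathrm{Init}$, $\mathrm{Step}$ and $\mathrm{Out}$, with at most $S$ wires in total, such that

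$$\chi(w)=\mathrm{Out}\big(\mathrm{Step}^{P-4}(\mathrm{Init}(w))\big).$$

Every language in PSPACE has programs of size polynomial in $d$, constructible in polynomial time. To obtain them, encode the configurations of a deciding machine by $b=\mathrm{poly}(d)$ bits, let $\mathrm{Step}$ make one move and fix halting configurations, and take $P=2^{b+3}$.

**Theorem 4 (Near-optimal functions reproduce computations).** *Given a program of size $S$ and time $P$ for $\chi$, one can compute in time polynomial in $S$:*

- *an unweighted game with $N=O(S)$ players, together with its value $\alpha^*$;*
- *an affine map $x$ from $\{0,1\}^d$ into the corners;*
- *a polynomial $q$ of degree at most two.*

*For every $\epsilon\ge0$, every $(\alpha^*+\epsilon)$-potential function $\phi$ of this game satisfies*

$$\Big|\big[\phi(x(w'))-q(w')\big]-\big[\phi(x(w))-q(w)\big]-4\big[\chi(w')-\chi(w)\big]\Big|\le\epsilon PN\tag{3}$$

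*for all $w,w'\in\{0,1\}^d$.*

In particular, every optimal function restricts to $4\chi+q$ plus a constant. No regularity of $\phi$ is assumed.

**Corollary 1 (Optimal functions are not simple).**

1. *There is a polynomial-time constructible sequence of unweighted games, with known values $\alpha^*$, for which evaluating any choice of optimal functions at corners, with additive error less than 1, is PSPACE-hard. The reduction uses two evaluations. Hence polynomial-size circuits cannot perform this evaluation unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*
2. *For every $d\ge3$ there is an unweighted game with $N=O(d)$ players in which every polynomial α-potential function with $\alpha<\alpha^*+1/(2N)$ has degree at least $d$.*

Both results are proved in Appendix E. By Lemma 1, degree $\max\{2,N\}$ always suffices.

## 4 Conclusion

The explicit α of [1] cannot be improved to the optimal value by a polynomial-time procedure unless $\mathrm P=\mathrm{PSPACE}$. Without any complexity assumption, neither short cycles nor low-degree polynomials determine that value in general. These results concern exact or very accurate optimization of α, and they do not exclude efficient coarse approximations. Our networks are also dense. We leave open whether Theorem 2 holds for networks of bounded degree.

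---

# APPENDIX

## A Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Every cycle decomposes into simple cycles. So the maximum mean gain $\lambda$ exists and is attained at length at most $2^N$.

Let $\phi_0+\psi$ be an α-potential function. By (1), every flip $x\to x'$ satisfies

$$g-[\psi(x')-\psi(x)]\le\alpha.\tag{4}$$

Summing around an extremal cycle gives $\lambda\le\alpha$.

Conversely, let $F(x)$ be the maximum of $\sum(g-\lambda)$ over walks starting at $x$, including the empty walk. Cycles contribute at most zero to this sum, so the maximum is attained by a walk of length less than $2^N$.

Every flip satisfies $F(x)\ge g-\lambda+F(x')$. Thus $\psi=-F$ satisfies (4) with $\alpha=\lambda$. The reverse flip has gain $-g$, so the left side of (4) is at most $\lambda$ in absolute value.

Extend $\psi$ multilinearly and put $e_i(a)=(\Omega a)_i-2\partial_i\psi(a)$. This function is multilinear and independent of $a_i$. We have just shown that $|e_i|\le\lambda$ at the corners, so the same bound holds on the whole cube.

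By (1), the error of $\phi=\phi_0+\psi$ on a deviation of player $i$ is $\frac12(a_i'-a_i)e_i(a)$, which is at most $\lambda$ in absolute value. Also $\partial_iu_i-\partial_i\phi=e_i/2$. This proves parts 1 and 2.

For part 3, take $\alpha=\alpha^*+\epsilon$. The slacks in (4) are nonnegative and sum to $\epsilon L$ around the extremal cycle. On a part of length $L'\le L$, the expression to be bounded equals the sum of its slacks minus $\epsilon L'$. It therefore lies in $[-\epsilon L,\epsilon L]$. ∎

**Proof of Proposition 1.** After clearing denominators, gains are integers of polynomial bit length. Consider the question whether there is a walk with given endpoints, given total gain and given length at most $2^N$. Guessing one flip at a time decides it in nondeterministic polynomial space, which equals PSPACE [15].

Enumerating endpoints, gains and lengths now yields $\alpha^*$ and $F(x)$. The multilinear extension at a rational profile is a sum of $2^N$ terms with a common denominator of polynomial bit length, so it can be accumulated in polynomial space. This proves part 1.

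For part 2, alternately flipping $i$ and $j$ gives cycles of mean gain $\pm\Omega_{ij}$. Hence $|\Omega_{ij}|\le\alpha^*$, and every flip has gain at least $-N\alpha^*$.

Let $L=\lceil2N^2/\delta\rceil$. By averaging, some $L$ consecutive flips of an endlessly repeated extremal cycle have total gain at least $L\alpha^*$. Close this walk with at most $N$ flips. The resulting mean gain is at least

$$\frac{L-N^2}{L+N}\,\alpha^*\ge(1-\delta)\alpha^*.\qquad∎$$

## B Proof of Theorem 1

**Key insight:** A link rewards one player for flipping after another. Suppose the clock runs correctly and every other player flips once in each of its time windows. Then the gain counts satisfied precedence requirements, and maximizing it is an independent set problem (Steps 1 and 2). Steps 3–5 show that no other cycle does better.

**Construction:** Let $M=40n$. For each phase $p\in\{0,1,2,3\}$, introduce:

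- a class of $M$ *clock players* $(j,p)$, for $j\in[M]$;
- $2n$ *data players* $(v,p,+)$ and $(v,p,-)$, for $v\in V$.

Thus $N=4(M+2n)=168n$.

A *literal* is an expression $\pm x_i$. It *rises* when it changes from $-1$ to $1$. For $t=p+4k$ with $k\in\mathbb Z$, define

$$c_{j,t}=(-1)^kx_{(j,p)},\qquad y^\pm_{v,t}=(-1)^kx_{(v,p,\pm)}.$$

A flip raises the flipping player's literal for exactly one residue of $t$ modulo 8.

Let $\ell=\sigma x_i$ and $\ell'=\sigma'x_{i'}$ be literals. We say that $\ell$ *follows* $\ell'$ if $\Omega_{ii'}=-\Omega_{i'i}=\sigma\sigma'$. When $\ell$ rises, this link contributes the current value of $\ell'$ to the gain. When $\ell'$ rises, it contributes $-\ell$.

For all values of the indices, introduce the following links.

- **(L1)** $c_{j,t}$ follows $c_{j',t-1}$, $c_{j',t-2}$ and $c_{j',t-3}$.
- **(L2)** $y^\pm_{v,t}$ follows $c_{j,t-1}$ and $c_{j,t}$.
- **(L3)** $y^-_{v,t}$ follows $y^+_{v,t}$.
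- **(L4)** $y^+_{v,t}$ follows $y^-_{u,t'}$ whenever $(u,t')$ is adjacent to $(v,t)$.

All other entries of $\Omega$ are zero.

These rules are consistent. Shifting both time indices by 4 negates both literals and gives the same link. In (L1), "$\ell$ follows $\ell'$" is equivalent to "$-\ell'$ follows $\ell$", which exchanges the offsets 1 and 3 and preserves the offset 2. In (L3) and (L4), the phases determine $t-t'\in\{-1,0,1\}$, and these two rules concern different pairs because $E_0$ has no loops.

Setting $G_{ii'}=\max\{\Omega_{ii'},0\}$ gives an unweighted game with $G-G^T=\Omega$. Each data player has at most $3n$ links to other data players.

Write the right side of (2) as

$$\lambda=\frac{3M^2+8nM+4m-2n+4\rho}{M+2n}=3M+\eta,\qquad \eta=\frac{2nM+4m-2n+4\rho}{M+2n}.$$

Since $m\le3n^2/2$ and $0\le\rho\le n$, we have $0\le\eta\le3n$. By Lemma 1, it suffices to show that the maximum mean gain is $\lambda$.

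**Step 1: The gain of a regular cycle.** Call a cycle *regular* if, when repeated forever in both directions, it consists of exactly the following flips.

- For each $t\in\mathbb Z$, a *tick* $t$: a block of $M$ consecutive flips raising all the $c_{j,t}$. Ticks occur in increasing order.
- For each $v$, $t$ and sign, one *event* $(v,t,\pm)$: a flip raising $y^\pm_{v,t}$. It occurs in *window* $t$, that is, after tick $t$ and before tick $t+3$.

One traversal contains $T$ ticks, where $T$ is a positive multiple of 8, and has length $T(M+2n)$.

The literal $c_{j,t}$ equals 1 between ticks $t$ and $t+4$. The literal $y^\pm_{v,t}$ falls in window $t-4$, rises in window $t$, and falls again in window $t+4$.

Consequently, each flip in tick $t$ receives $3M$ from (L1). It also receives $4n$ from (L2), because all $y^\pm_{v,t}$ and $y^\pm_{v,t+1}$ equal $-1$ at that moment. Each event receives $2M$ from (L2).

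Regard each instance of (L3) or (L4) as a *requirement* that the follower's event come after the other event. The time indices of the two events differ by at most 1, and window $t'$ is disjoint from windows $t\pm4$ when $|t-t'|\le1$. So at either event, the other literal equals 1 exactly when its own event has already occurred. The link therefore contributes $+1$ to both events if the requirement is met, and $-1$ to both otherwise.

There are $(n+2m)T$ requirements per traversal. If $B$ of them are violated, the total gain is

$$T(3M^2+8nM+2n+4m)-4B.\tag{5}$$

**Step 2: The best regular cycle has mean gain $\lambda$.** Given a regular cycle, let $I$ contain $(v,t)$ if all requirements involving the event $(v,t,+)$ are met. This set has period $T$. It is independent, since adjacent members $(v,t)$ and $(u,t')$ would give the impossible order

$$(v,t,+)\prec(v,t,-)\prec(u,t',+)\prec(u,t',-)\prec(v,t,+).$$

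Each requirement involves exactly one event with sign $+$. Hence $B\ge(n-\rho)T$, and (5) shows that the mean gain is at most $\lambda$.

Conversely, let $I$ be a periodic independent set of density $\rho$, and let $T$ be a period divisible by 8. Define the *schedule* of $I$ by placing tick $t$ at time $t$ and the events as follows, with ties broken in a fixed order.

| | time of $(v,t,-)$ | time of $(v,t,+)$ |
|---|---|---|
| $v\in I_t$ | $t+1.6$ | $t+1.4$ |
| $v\notin I_t$ | $t+0.2$ | $t+2.8$ |

This is a regular cycle. It meets (L3) exactly at the vertices of $I$.

To check (L4), let $(u,t')$ be adjacent to $(v,t)$, so that $t'\le t+1$. If $(u,t')\notin I$, its minus event occurs by time $t+1.2$, which is before $(v,t,+)$. If $(u,t')\in I$, then $(v,t)\notin I$, and $t'+1.6<t+2.8$. So all of (L4) is met.

Thus $B=(n-\rho)T$, and the mean gain is $\lambda$.

**Step 3: Clock classes may be assumed to move in blocks.** Define the *excess* of a cycle as its total gain minus $\lambda$ times its length. It remains to show that every cycle has excess at most zero.

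Consider a link $\{i,i'\}$. At a flip of $i$, the quantity $\Omega_{ii'}x_ix_{i'}$ changes by twice the link's contribution. At a flip of $i'$, it changes by minus twice the link's contribution. Around a cycle, the two endpoints therefore receive equal totals from this link. We may thus *charge* the link to either endpoint, counting its contributions twice there and omitting them at the other.

Fix a clock class and charge all of its links to its members. The members have identical rows in $\Omega$ and no links to one another. The excess is then a sum of one term per member and a remainder that does not depend on the class. Each member's term is the same function of that member's flips and of their positions among the flips outside the class.

Choose the member with the largest term. Let every other member start with the same action and flip immediately after it. This does not decrease the excess.

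Do this for each class in turn; blocks formed earlier remain consecutive. We may now assume that each class has a common action and flips as a block, which we call a *clock move*. Write $c_t$ for the common literal.

Charge all links (L2) to the data players. The excess is then the sum of the following *scores*.

- A clock move raising $c_t$ has score $M^2(c_{t-1}+c_{t-2}+c_{t-3})-\lambda M$. If all three literals equal 1, call the move a *tick*; its score is $-\eta M$. Otherwise call it a *misfire*; its score is at most $-2M^2$.
- A flip raising $y^\pm_{v,t}$ has score $2M(c_{t-1}+c_t)+D-\lambda$. Here $D$ is the contribution of its links to data players, so $|D|\le3n$.

After a tick raising $c_t$, the literals $c_{t-3},\dots,c_t$ equal 1 and $c_{t+1},\dots,c_{t+4}$ equal $-1$. The only tick then available raises $c_{t+1}$. Thus, in the absence of misfires, ticks occur in order, and eight of them restore the clock.

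**Step 4: Cycles without misfires have excess at most zero.** Suppose first that the clock never moves. The terms $2M(c_{t-1}+c_t)$ then cancel over the flips of each data player. Since $D\le3n<\lambda$, the excess is at most zero.

Otherwise the clock behaves as in a regular cycle. Fix a data player of phase $p$ and charge all of its links to it. The scores of the other moves then do not depend on this player.

Its windows are those with $t\equiv p\pmod4$, and they are disjoint. Call one of its flips *timely* if it lies in such a window $t$ and raises the literal with index $t$. These are exactly the flips whose clock term is $4M$; for all others that term is at most zero. Links to data players now contribute at most $6n$ in absolute value. Hence:

- a timely flip has score in $[M-9n,\,M+6n]$, which is positive;
- any other flip has score at most $-3M+6n$.

Replace the player's flips by exactly one timely flip in each window, keeping an existing one where possible. Successive windows call for opposite directions, and their number is even. So the result, with the appropriate initial action, is again a cycle.

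Inserted flips increase the excess. Between two successive timely flips in the same window there is an untimely flip. Each deleted timely flip can therefore be paired with its own deleted untimely flip, and such a pair has score at most $-2M+12n<0$. All remaining deleted flips have negative score. So the excess does not decrease.

Treating every data player in this way produces a regular cycle. By Step 2, its excess is at most zero.

**Step 5: Misfires do not help.** Any walk of clock moves and data flips without misfires can be closed into a cycle without misfires by adding at most 7 ticks and at most $8n$ data flips. An added tick has score at least $-3nM$. An added data flip has score at least $-7M-6n$. By Step 4, the total score of the original walk is therefore at most

$$21nM+8n(7M+6n)\le79nM<2M^2.$$

A cycle with $J\ge1$ misfires splits at those moves into $J$ such walks. Each misfire has score at most $-2M^2$, so the excess of the cycle is negative.

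Hence $\alpha^*=\lambda$. Moreover, the schedule of every periodic independent set of density $\rho$ is an extremal cycle. ∎

## C Intermediate results

Consider a circuit whose inputs are a *state* $s$ and a possibly empty *free input* $\xi$. It outputs a next state $f(s,\xi)$ and a *reward* in $\{0,1\}$. A *run* is a sequence $(s_t,\xi_t)$ with $s_{t+1}=f(s_t,\xi_t)$, starting from any state. We write $r_t$ for its rewards.

**Lemma 2 (From circuits to layered graphs).** *Suppose that such a circuit has $W$ wires, that every run of length $L$ has total reward at most $\mu L+3$, and that some periodic run has mean reward $\mu$. From the circuit one can construct in polynomial time a layered graph $H$ with $W\le n\le16W+1$ and*

$$\rho(H)=4W+\mu.$$

*Every periodic run of mean reward $\mu$ gives an independent set of maximum density with $|I_t|=4W+r_t$.*

**Proof.** Introduce a Boolean variable $X_{j,t}$ for each wire $j$ and time $t$, and one constraint for each pair $(j,t)$.

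- If $j$ is a gate, the constraint says that it is evaluated correctly at time $t$.
- If $j$ is a state input, it says that $X_{j,t}$ equals the corresponding output at time $t-1$.
- If $j$ is a free input, it allows both values of $X_{j,t}$.

Each constraint has between one and four satisfying assignments to its variables. Layer $t$ contains four vertices for each satisfying assignment of each constraint $(j,t)$. It also contains one *bonus vertex*, which assigns 1 to the reward wire at time $t$.

Two vertices are adjacent if they assign different values to some variable. Edges join only equal or consecutive layers, and the construction is invariant under shifts of $t$. So it defines a layered graph with $W\le n\le16W+1$.

Given a periodic run, select all vertices that agree with its wire values. This set is independent and has $|I_t|=4W+r_t$. Hence $\rho(H)\ge4W+\mu$.

Now take any periodic independent set. It contains at most four vertices of each constraint. Call a layer *complete* if all of its constraints are represented. An incomplete layer has at most $4(W-1)+1=4W-3$ selected vertices.

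Any $L$ consecutive complete layers describe a run, and a bonus vertex can be selected in them only when the reward is 1. They therefore contain at most $(4W+\mu)L+3$ selected vertices.

If all layers are complete, let $L\to\infty$. Otherwise, group each maximal stretch of complete layers with the incomplete layer after it, whose deficit cancels the additive 3. In both cases the density is at most $4W+\mu$. ∎

We will run a program repeatedly using a counter $k\in\{0,\dots,P-1\}$ and a register $z$. They are updated simultaneously by

$$k\leftarrow k+1\bmod P,\qquad z\leftarrow\begin{cases}\mathrm{Init}(w)&\text{if }k=2,\\ \mathrm{Step}(z)&\text{if }3\le k\le P-2,\\0&\text{otherwise.}\end{cases}\tag{6}$$

If a run passes through $k=2$ and then reaches $k=P-1$, it has $\mathrm{Out}(z)=\chi(w)$ there, whatever its initial state. The update needs $O(S)$ wires.

## D Proofs of Theorems 2 and 3

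For a circuit as in Lemma 2, Theorem 1 gives an unweighted game with

$$\alpha^*=\underline\alpha+\frac{4\mu}{42n},\qquad\underline\alpha=\frac{5120n^2+4m-2n+16W}{42n}.\tag{7}$$

The number $\underline\alpha$ is computable in polynomial time from the circuit.

**Proof of Theorem 2.** Membership in PSPACE follows from Proposition 1.

For hardness, take a language in PSPACE, an input $w$, and a program for the characteristic function $\chi$ on inputs of that length. Use the state $(k,z)$ and the update (6), with $w$ built into the circuit. Give reward 1 exactly when $k=P-1$ and $\mathrm{Out}(z)=1$.

A run of length $L$ has at most $L/P+1$ states with $k=P-1$. All of them except possibly the first have reward $\chi(w)$. Its total reward is thus at most $\chi(w)L/P+1$. The run from $(0,0)$ is periodic with mean reward $\chi(w)/P$.

So Lemma 2 applies with $\mu=\chi(w)/P$. By (7), $\alpha^*\le\underline\alpha$ if and only if $\chi(w)=0$. Since PSPACE is closed under complement, the problem is PSPACE-hard. ∎

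**Proof of Theorem 3.** Use a counter modulo $2^b$ with reward 1 exactly at state zero. Lemma 2 applies with $W=\Theta(b)$ and $\mu=2^{-b}$. Since $N=168n$, equation (7) gives $\alpha^*=\underline\alpha+2^{4-b}/N$.

Gains are integers, and so is $42n\underline\alpha$. A cycle of length $L$ whose mean gain exceeds $\underline\alpha$ must therefore exceed it by at least $1/(42nL)$. Its mean gain is at most $\alpha^*$, so $1/L\le4\cdot2^{-b}$. Hence every cycle of length less than $2^{b-2}$ has mean gain at most $\underline\alpha$. ∎

## E Proofs of Theorem 4 and Corollary 1

**Key insight:** We compute $\chi(w)$ twice in each round, with rewards $\chi(w)$ and $1-\chi(w)$. Every round then has the same total reward, so $\alpha^*$ is known. Halfway through a round, however, the accumulated reward depends on $\chi(w)$. Lemma 1 forces the α-potential function to record it.

**Step 1: The circuit.** The state is $(w,h,k,z)$ with $h\in\{0,1\}$, and the free input is $\xi\in\{0,1\}^d$.

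- The pair $(k,z)$ is updated by (6).
- The bit $h$ is negated when $k=P-1$.
- The word $w$ is replaced by $\xi$ when $(h,k)=(1,P-1)$, and is otherwise unchanged.
- The reward is 1 exactly when $k=P-1$ and $\mathrm{Out}(z)\ne h$.

Each bit $w_j$ is updated by its own constant-size selector. The rest of the circuit reads $w$ only through the gates $w_j\wedge[k=2]$. The circuit has $O(S)$ wires.

A *round* consists of the $2P$ states from $(h,k)=(0,0)$ to $(1,P-1)$. A full round has reward $\chi(w)$ in its first half and $1-\chi(w)$ in its second. In any run, an initial partial round has reward at most 2, and a final partial round that starts at $(0,0)$ has reward at most 1.

For any $w,w'$, consider the run from $(w,0,0,0)$ that alternates rounds with $w$ and $w'$, with $\xi=0$ except at the end of each round. It has period $4P$ and mean reward $1/(2P)$.

Thus Lemma 2 applies with $\mu=1/(2P)$. Theorem 1 gives a game with $N=O(S)$, and (7) gives its value $\alpha^*$.

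Let $I$ be the independent set of this periodic run. By Appendix B, its schedule is an extremal cycle of length $4P\cdot42n=PN$.

**Step 2: Gains along the schedule.** Let $\deg(v)$ be the degree of $(v,t)$ in the infinite graph, so that $\sum_v\deg(v)=2m$. By Steps 1 and 2 of Appendix B, tick $t$ has total gain $3M^2+4nM$, and each event $(v,t,\pm)$ has gain

$$2M+\deg(v)+2\cdot\mathbf 1[v\in I_t]-1.\tag{8}$$

Summing over tick $t$ and all events with index $t$ gives

$$\sum(g-\alpha^*)=4(|I_t|-\rho)=4(r_t-\mu).\tag{9}$$

For $t$ divisible by 8, let $x^t$ be the corner reached at time $t+1.9$. At that time:

- exactly the ticks up to $t+1$ have occurred;
- all events with index below $t$ have occurred, and none with index above $t+1$;
- every event $(v,t,-)$ has occurred, and $(v,t,+)$ has occurred exactly when $v\in I_t$;
- no event $(v,t+1,+)$ has occurred, and $(v,t+1,-)$ has occurred exactly when $v\notin I_{t+1}$.

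Hence $x^t$ is a fixed affine function of the indicator vectors of $I_t$ and $I_{t+1}$.

Let $\Lambda_t$ be the sum of $g-\alpha^*$ over ticks $t$ and $t+1$ and over those events with these two indices that have already occurred. By (8), each event contributes a function of a single indicator. So $\Lambda_t$ is also a fixed affine function of these vectors.

By (9), the sum of $g-\alpha^*$ along the schedule from $x^P$ to $x^{3P}$ is

$$4\sum_{t=P}^{3P-1}(r_t-\mu)+\Lambda_{3P}-\Lambda_P=4[\chi(w')-\chi(w)]+\Lambda_{3P}-\Lambda_P.\tag{10}$$

**Step 3: Dependence on $w$.** At times $P$ and $P+1$, the states are $(w,1,0,0)$ and $(w,1,1,0)$, and $\xi=0$. All gates $w_j\wedge[k=2]$ then vanish. So the only wires that depend on $w$ are the inputs $w_j$ and their selectors.

The assignment selected for any one constraint in these two layers therefore depends on at most one bit of $w$. This includes the constraints of state inputs, whose two variables both equal the current value of that input. Every function of one bit is affine, so the indicator vectors of $I_P$ and $I_{P+1}$ are affine in $w$.

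Consequently $x^P=x(w)$ and $\Lambda_P=\Lambda(w)$ for affine maps $x$ and $\Lambda$ that are computable in polynomial time. The same maps give $x^{3P}=x(w')$ and $\Lambda_{3P}=\Lambda(w')$.

Put $q(w)=\phi_0(x(w))+\Lambda(w)$, which has degree at most two. Apply part 3 of Lemma 1 to $\psi=\phi-\phi_0$ with $L=PN$, and substitute (10). This gives (3). ∎

**Proof of Corollary 1.** For part 1, let $\chi$ indicate the true quantified Boolean formulas among strings of length $d$, and fix a string $w$ that encodes no formula. For an optimal $\phi$, inequality (3) with $\epsilon=0$ gives

$$4\chi(w')=\phi(x(w'))-\phi(x(w))-q(w')+q(w).$$

Two evaluations, each with error less than 1, therefore determine $\chi(w')$. The game depends only on $d$, so polynomial-size circuits for these evaluations would give polynomial-size circuits for a PSPACE-complete language.

For part 2, let $\chi$ be the parity of $d$ bits. It has a program of size $O(d)$ and time $P=8$, in which $\mathrm{Init}$ computes the parity and the other two circuits are the identity.

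Let $\phi$ be a polynomial $(\alpha^*+\epsilon)$-potential function with $\epsilon<1/(2N)$, and put $R(w)=\phi(x(w))-q(w)$. The right side of (3) is less than 4, so $R$ is strictly larger on every word of odd parity than on every word of even parity. Hence

$$\sum_{w\in\{0,1\}^d}(-1)^{w_1+\dots+w_d}R(w)\ne0.$$

This sum vanishes for every monomial that omits a variable, so $\deg R\ge d$. Since $x$ is affine and $\deg q\le2<d$, we conclude that $\deg\phi\ge d$. ∎
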